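# What Modular Shrinkage Learns Beyond the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage-based meta-learning gives each module of a model a Gaussian prior and fits these priors by the validation loss of the adapted parameters. Chen et al. (2020) proved that this recovers the true prior when each task is a scalar normal mean. We determine what it recovers for general regular likelihoods, which need not be log-concave, and any number of modules, some of which may be shared by all tasks. With many tasks and $N$ training points per task, the learned variances of shared modules are $O(N^{-2})$. The priors of the other modules lie within $O(N^{-1})$ of the solution of an explicit least-squares problem. Both rates are attained. The method therefore finds the task-specific modules, but it recovers every prior if and only if a certain vector field vanishes. When the field does not vanish, the learned ranking of modules can be arbitrary. We give a closed-form correction that removes this bias.

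## 1 Introduction

When a model is adapted to many related tasks, it is useful to know which of its parts need to change, and by how much. Chen et al. [1] answer both questions by learning a prior mean $\phi_m$ and variance $\sigma_m^2$ for each module $m$. Tasks are adapted by maximum a posteriori (MAP) estimation, and the prior is chosen to minimize the resulting validation loss.

Their main guarantee, Proposition 1 of [1], is consistency for a single scalar module with observations $\mathcal N(\theta,1)$. In that model the MAP estimate is the posterior mean, so the true prior gives the best adaptation rule. This argument fails for classifiers and nonlinear regressions. A single module also leaves no modular structure to discover.

In this paper we find the limit of the estimator for general regular models. In summary:

- Shared and task-specific modules are separated, at sharp rates (Theorem 1 and Proposition 3).
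- An explicit condition is necessary and sufficient for consistency (Corollary 1). Logistic regression satisfies it. Observations $\mathcal N(\operatorname{arcsinh}\theta,1)$ do not: a true variance of $1$ is learned as $4/3$, even with unlimited data.
- A corrected adaptation step is consistent without this condition (Theorem 2).

### 1.1 Related Work

The results we know of that identify the validation optimum with the true prior concern linear models. Bai et al. [2] recover the mean of the task distribution. Alberti et al. [3] and Jin et al. [4] show that the optimal quadratic regularizer is determined by the true covariance. For Gaussian denoising, Ghosh et al. [5] learn priors using the equivalence of risk minimization and score matching [6]. Our limiting criterion is a weighted score-matching loss with an added drift.

Our calculations build on the second-order theory of Kullback–Leibler risk of Komaki [7] and Hartigan [8]. The drift is a contraction of the exponential connection. When it is a gradient, it is the log-gradient of Hartigan's maximum likelihood prior (see also [9]). Okudo and Yano [10] compare MAP estimates with posterior means and derive a one-step correction, and Yano [11] gives related stochastic expansions.

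We do not claim the drift or the idea of a $1/N$ correction as new. For a fixed nondegenerate prior, these expansions suggest the form of our criterion. Module discovery also requires a true prior supported on a subspace, and optimization over variances that may vanish at any speed. Our analysis handles both.

## 2 Validation-Based Meta-Learning

Split $\theta\in\mathbb R^d$ into $M$ modules. A prior is specified by $\eta=(\phi,\sigma^2)$, with covariance $\Sigma=\operatorname{diag}(\sigma_m^2\,\mathrm{Id})$. Each of $T$ independent tasks draws $\theta\sim\mathcal N(\phi^*,\Sigma^*)$. It then draws $N$ training points $\mathbf x=(x_1,\dots,x_N)$ and $K\ge1$ validation points i.i.d. from $p(\cdot\mid\theta)$.

Let $S\ne\emptyset$ be the *task-specific* modules, with $\sigma_m^*>0$, and $R$ the *shared* modules, with $\sigma_m^*=0$. The same letters denote the corresponding coordinates. We search over $H=[-\rho,\rho]^d\times[0,\rho]^M$, where $\rho$ exceeds every $|\phi_a^*|$ and $\sigma_m^{*2}$.

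Write $f=\log p$ and $\ell(\vartheta)=\sum_n f(x_n,\vartheta)$. Task adaptation returns

$$\hat\theta_\eta\in\arg\max_\vartheta\{\ell(\vartheta)-\operatorname{pen}_\eta(\vartheta)\},\qquad \operatorname{pen}_\eta(\vartheta)=\sum_m\frac{|\vartheta_m-\phi_m|^2}{2\sigma_m^2}.\tag{1}$$

A zero variance freezes its module, and ties are broken measurably. In all cases

$$\hat\theta_\eta-\phi=\Sigma\nabla\ell(\hat\theta_\eta).\tag{2}$$

The estimator $\hat\eta_T$ minimizes the average validation loss over $H$, to within $1/T$. This is the objective of $\sigma$-iMAML in [1]. For a validation point $x'$, its expectation is

$$L_N(\eta)=-\mathbb E f(x',\hat\theta_\eta).$$

## 3 Regular Modular Models

Subscripts on $f$ denote derivatives in $\theta$. Let $I(\theta)$ be the Fisher information and $h^2(\theta,\vartheta)=\int(\sqrt{p_\theta}-\sqrt{p_\vartheta})^2$. Put $V=I_{SS}^{-1}$ and $I_{R|S}=I_{RR}-I_{RS}VI_{SR}$.

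**(A1)** The function $f$ is smooth in $\theta$. There is $F\ge1$ with $f(x,\theta)\le F(x)$ such that, for every $j\ge0$,
$$|\nabla^jf(x,\theta)|\le C_jF(x)(1+|\theta|)^{C_j},\qquad \mathbb E_\theta F^j\le C_j(1+|\theta|)^{C_j}.$$

**(A2)** For some $B(\theta)=Ce^{C|\theta|}$ with $C\ge1$, and all $\theta,\vartheta$ in the support of the true prior,
$$h^2(\theta,\vartheta)\ge\min(|\theta-\vartheta|^2,1)/B(\theta).\tag{3}$$
Moreover, $\mathbb E I_{R|S}(\theta)\succ0$.

Letting $\vartheta\to\theta$ in (3) gives $I_{SS}\succeq(4/B)\mathrm{Id}$. We call the model *identifiable* if (3) holds on all of $\mathbb R^d$. Then $I\succeq(4/B)\mathrm{Id}$, and the last condition of (A2) is automatic.

Logistic regression with bounded covariates of nonsingular second moment is identifiable (Appendix B). The assumptions also allow a logistic head on a shared network with bounded inputs, provided the activations are smooth with polynomially bounded derivatives. In that case (A2) holds if the features have nonsingular second moment and no infinitesimal change of the shared weights can be offset by the head in almost every task.

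**Lemma 1.** *Assume (A1), fix $N$, and suppose that for each $\eta$ the maximizer in (1) is almost surely unique. Then $\operatorname{dist}(\hat\eta_T,\arg\min_HL_N)\to0$ in probability as $T\to\infty$. Uniqueness holds if $\ell$ is concave, or if $x\sim\mathcal N(\mu(\theta),\mathrm{Id})$ with $\mu$ injective.*

We therefore study the minimizers of $L_N$. All proofs are in the appendices.

## 4 The Limit of the Learned Prior

### 4.1 Estimation with the plug-in predictive likelihood

Define
$$\Gamma_{ab,c}=\mathbb E_\theta[f_{ab}f_c],\qquad \gamma_a=\sum_{b,c\in S}V_{bc}\Gamma_{ab,c}\quad(a\in S).$$
Let $\Lambda=\Sigma_{SS}^{-1}$, and set
$$r(\theta)=\Lambda(\theta_S-\phi_S)-\Lambda^*(\theta_S-\phi_S^*),\qquad Q=\mathbb E\big[(r-\gamma)^\top V(r-\gamma)\big].\tag{4}$$

We use coordinates $\xi=(\alpha,\beta,c,s)$, which vanish at the truth:
$$\begin{aligned}\alpha_m&=\sigma_m^{-2}-\sigma_m^{*-2},&\beta_m&=\sigma_m^{-2}(\phi_m-\phi_m^*)&&(m\in S),\\ c_m&=N(\phi_m-\phi_m^*),&s_m&=N^{3/2}\sigma_m^2&&(m\in R).\end{aligned}$$

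Since $r_m(\theta)=\alpha_m(\theta_m-\phi_m^*)-\beta_m$, the criterion $Q$ is a strictly convex quadratic in $(\alpha,\beta)$. The constraints of $H$ on $(\alpha,\beta)$ define a closed polyhedron. Hence $Q$ has a unique feasible minimizer, which we write as $(\phi_m^\circ,\sigma_m^{\circ2})_{m\in S}$. Its variances are positive.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Suppose the model is identifiable, and let $\eta_N$ minimize $L_N$ over $H$ to within $N^{-4}$. Then*
$$\begin{aligned}\sigma_{N,m}^2&=O(N^{-2}),&\phi_{N,m}&=\phi_m^*+O(N^{-1})&&(m\in R),\\ \sigma_{N,m}^2&=\sigma_m^{\circ2}+O(N^{-1}),&\phi_{N,m}&=\phi_m^\circ+O(N^{-1})&&(m\in S).\end{aligned}$$

*(b) Without identifiability, the same holds for minimization over $\{\eta\in H:|\xi|_\infty\le\rho'\}$, for any sufficiently large fixed $\rho'$. The added constraint is eventually inactive, so exact minimizers over this set are local minimizers over $H$.*

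Part (b) accommodates networks with permutation symmetries.

**Corollary 1.** *Fix $\Sigma^*$ and $\phi_R^*$ in the setting of Theorem 1. If $\gamma\equiv0$ on the support of the prior, then $\eta_N=\eta^*+O(N^{-1})$ for every $\phi_S^*$. Otherwise $\lim_N\eta_N\ne\eta^*$ for Lebesgue-almost every $\phi_S^*$.*

### 4.2 Removing the bias

Let $\Omega(\vartheta)=(\mathrm{Id}+N\Sigma I(\vartheta))^{-1}N\Sigma$. Summing over all coordinates, define
$$k_j(\vartheta)=-\sum_{a,b,c}\Omega_{ja}\Omega_{bc}\Gamma_{ab,c},\qquad \hat\theta_\eta^{\rm c}=\hat\theta_\eta+\frac1N\operatorname{clip}k(\hat\theta_\eta),\tag{5}$$
where clip is projection onto the ball of radius $\sqrt N$. This step does not require knowing $S$. Let $L_N^{\rm c}$ be its expected validation loss. Lemma 1 also applies to this objective.

**Theorem 2.** *Both parts of Theorem 1 hold for $L_N^{\rm c}$, with $(\phi_m^\circ,\sigma_m^{\circ2})$ replaced by the true values $(\phi_m^*,\sigma_m^{*2})$. Over the respective search sets,*
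$$\inf L_N-\inf L_N^{\rm c}=\frac{\min Q}{2N^2}+O(N^{-3}).$$

Whenever the original limit is wrong, the correction therefore also improves prediction for large $N$.

### 4.3 Selecting and ranking modules

By Theorem 1, $\{m:\sigma_{N,m}^2>1/N\}=S$ for all large $N$, whether or not $\gamma$ vanishes.

Chen et al. also rank modules by learned variance, and ask whether that variance always tracks task sensitivity [1, §4.3]. If sensitivity means the true variance across tasks, the answer is no.

**Proposition 1.** *Take $M$ scalar modules, $\phi^*=0$, arbitrary $\sigma_m^{*2}>0$, and $\rho\ge2\max_m\sigma_m^{*2}$. For any targets $a_m\in(0,2\sigma_m^{*2})$, there is an identifiable model $x\sim\mathcal N(\mu(\theta),\mathrm{Id})$ satisfying (A1) for which $\sigma_m^{\circ2}=a_m$ for all $m$. In particular, every ranking can occur.*

## 5 Examples

We consider three questions. Which familiar models have $\gamma=0$? Is large $N$ necessary? Can the rates be improved?

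### 5.1 Consistent models

In a generalized linear model with canonical link, $f_{ab}$ depends on the data only through the covariate, and the score is conditionally centered. Thus $\gamma=0$. The same applies to a task-specific logistic head on a shared network.

For nonlinear regression with mean $\mu$ and unit Gaussian noise, $\Gamma_{ab,c}=\mathbb E[\partial_a\partial_b\mu\cdot\partial_c\mu]$. It follows that
$$\gamma=\tfrac12\nabla_S\log\det I_{SS}.$$
Consistency for all priors is then equivalent to constancy of this determinant. The nonlinear "swirl" experiment of [1, Appendix C] happens to use a volume-preserving mean function. Once its rotation angle is smoothed at the origin, it belongs to this exceptional class.

### 5.2 A fixed number of training points

Part (a) below is the standard Bayes-optimality argument and covers the model analyzed in [1]. Part (b) is a converse.

**Proposition 2.** *Assume (A1) and fix $N\ge1$.*

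*(a) In linear regression with unit Gaussian noise and $I\succ0$, the truth is the unique minimizer of $L_N$.*

*(b) Suppose $\Gamma\equiv0$. If the truth minimizes $L_N$ for every true prior and every admissible $\rho$, then $I(\theta)$ is constant.*

For logistic regression, therefore, no finite $N$ gives exact recovery of all priors.

### 5.3 Sharpness

Let $x=(z,y)$, with $z\sim\operatorname{Bernoulli}(\pi(\theta_2))$ and $y\mid z\sim\mathcal N(z\theta_1,v(\theta_2))$, where $v=1+\frac12\tanh$. Take $\theta_1\sim\mathcal N(0,1)$ and a shared module $\theta_2=0$.

**Proposition 3.** *(a) If $\pi\equiv1$, then for large $N$ a minimizer has $\sigma_1^2=v(\phi_2)=1+1/(N+1)$.*

*(b) If $\pi=\frac12-\frac14\tanh$, then $N^2\sigma_{N,2}^2\to8/9$.*

Neither exponent in Theorem 1 can be improved. Shared modules can receive positive variance even with exact optimization and infinitely many tasks.

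## 6 Conclusions

For identifiable regular models, validation-based shrinkage discovers the task-specific modules. It measures their variability correctly when $\gamma$ vanishes, and correction (5) removes that restriction.

Our results take $T\to\infty$ first, and their constants depend on the model and the prior. They do not cover $\sigma$-Reptile, nonsmooth activations, or singular Fisher information within the task-specific modules.

## References

1. Y. Chen, A. Friesen, F. Behbahani, A. Doucet, D. Budden, M. Hoffman, N. de Freitas. Modular meta-learning with shrinkage. NeurIPS 2020. arXiv:1909.05557.
2. Y. Bai et al. How important is the train-validation split in meta-learning? arXiv:2010.05843.
3. G. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. arXiv:2106.06513.
4. Y. Jin, K. Balasubramanian, D. Paul. Meta-learning with generalized ridge regression. arXiv:2403.19720.
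5. S. Ghosh, N. Ignatiadis, F. Koehler, A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.
6. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
7. F. Komaki. On asymptotic properties of predictive distributions. *Biometrika* 83, 1996.
8. J. Hartigan. The maximum likelihood prior. *Ann. Statist.* 26, 1998.
9. J. Takeuchi, S. Amari. α-parallel prior and its properties. *IEEE Trans. Inf. Theory* 51, 2005.
10. M. Okudo, K. Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.
11. S. Yano. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.
12. W. Newey, D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics* IV, 1994.

## Appendix A: Analysis

We first expand the loss where $\xi$ is bounded, and then show that global minimizers lie in that region.

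### A.1 The many-task limit

*Proof of Lemma 1.* Write $\vartheta=\phi+\Sigma^{1/2}v$, so that (1) maximizes $\ell(\phi+\Sigma^{1/2}v)-|v|^2/2$. Comparison with $v=0$ gives, uniformly on $H$,
$$|\hat v|^2\le C\sum_nF(x_n).\tag{6}$$
The objective is jointly continuous, so $\hat\theta_\eta$ is continuous at each $\eta$ where it is unique. By (6) and (A1), the validation loss has an integrable envelope.

Lemma 2.4 of [12] states that, on a compact parameter set, an integrably dominated function that is almost surely continuous at each parameter has a continuous mean, and that its i.i.d. averages converge uniformly in probability. This proves convergence. Correction (5) is continuous and bounded, so the same proof covers it.

Uniqueness for concave $\ell$ is immediate. In the Gaussian case, drop the terms free of $\vartheta$. The maximum in (1) is then a finite convex function of $\sum_nx_n$, and $\mu(\hat\theta)$ is a subgradient for every maximizer. Convex functions are differentiable almost everywhere, and $\mu$ is injective. ∎

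### A.2 Notation and a preliminary rate

Write $X_N=O_*(a_N)$ if $\sup_N\mathbb E|X_N/a_N|^j<\infty$ for every $j$, under the joint law of $(\theta,\mathbf x)$. These bounds multiply and are preserved by conditional expectation.

Call an event *negligible* if its probability is $O(N^{-j})$ for every $j$. For $\delta>0$, an $O_*(N^{-\delta})$ variable exceeds a fixed positive constant only on a negligible event. An $O_*(N^C)$ variable restricted to a negligible event is $O_*(N^{-j})$ for every $j$.

Assumption (A1) justifies differentiation under the integral and bounds all Taylor remainders below. We have $B(\theta),V(\theta)=O_*(1)$. Rosenthal's inequality, applied given $\theta$, yields
$$N^{-1}\nabla^j\ell(\theta)=\mathbb E_\theta\nabla^jf+O_*(N^{-1/2}).$$

Put $J(\vartheta)=-\nabla^2\ell(\vartheta)/N$ and $D(\vartheta)=\mathrm{KL}(p_\theta\|p_\vartheta)$. Then $L_N(\eta)=\mathbb ED(\hat\theta_\eta)+\text{const}$. A deterministic sequence in $H$ is *local* if its coordinates $\xi$ are bounded.

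**Lemma 2.** *Along a local sequence, $\hat\theta-\theta=O_*(N^{-1/2})$.*

*Proof.* We use the classical Hellinger covering argument. Fix a small $\delta>0$. For fixed $\vartheta$,
$$\mathbb E[e^{(\ell(\vartheta)-\ell(\theta))/2}\mid\theta]=(1-h^2/2)^N\le e^{-Nh^2/2}.$$
Hence $\ell(\vartheta)-\ell(\theta)+Nh^2(\theta,\vartheta)$ exceeds $N^\delta$ with probability at most $e^{-N^\delta/2}$.

Off a negligible event, $\sum_nF(x_n)\le N^2$. By (6), $\hat\theta$ then lies in a ball of radius $CN$. On this ball, $\ell$ and $h(\theta,\cdot)$ have Lipschitz constants polynomial in $N$. A union bound over a net of polynomial size gives, off a negligible event,
$$\ell(\hat\theta)-\ell(\theta)+Nh^2(\theta,\hat\theta)\le2N^\delta.$$

Comparison with $(\theta_S,\phi_R)$, which is within $O(1/N)$ of $\theta$, gives $\ell(\hat\theta)-\ell(\theta)\ge\operatorname{pen}(\hat\theta)-O_*(1)$. Thus, off a negligible event,
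$$\operatorname{pen}(\hat\theta)+Nh^2(\theta,\hat\theta)\le3N^\delta,\qquad B(\theta)\le N^\delta.$$

In particular $|\hat\theta|\le CN^{\delta/2}$ and $|\hat\theta_R-\phi_R^*|\le CN^{\delta/2-3/4}$. Replacing $\hat\theta_R$ by $\phi_R^*$ changes $h$ by $O(N^{C\delta-3/4})$. For small $\delta$, (3) now gives $|\hat\theta-\theta|\le N^{-1/4}$.

The average $\bar J$ of $J(\cdot)$ between $\theta$ and $\hat\theta$ is therefore $I(\theta)+O_*(N^{-1/4})$. So $\bar J_{SS}^{-1}=O_*(1)$ off a negligible event. Equation (2) gives
$$(N\bar J_{SS}+\Lambda)(\hat\theta-\theta)_S=\nabla_S\ell(\theta)-N\bar J_{SR}(\hat\theta-\theta)_R-\Lambda(\theta_S-\phi_S).\tag{7}$$
The right side is $O_*(\sqrt N)$. ∎

### A.3 The gradient of the posterior risk

Let $\tilde\theta=\hat\theta_{\eta^*}$ and $J=J(\tilde\theta)$. Let $V_N=J_{SS}^{-1}$ when $\|V\|\,\|J-I\|\le\frac12$, and $V_N=0$ on the negligible complement. Unless indicated, $I,V,\gamma$ are evaluated at $\theta$.

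For $X=X(\theta)=O_*(1)$, write $X_N\approx X$ if
$$X_N-X=O_*(N^{-1/2}),\qquad \mathbb E[X_N-X\mid\theta]=O_*(N^{-1}).$$
This relation is preserved by sums and products, and it implies $\mathbb EX_N=\mathbb EX+O(1/N)$.

By (7), $\tilde\theta_S-\theta_S=V\nabla_S\ell(\theta)/N+O_*(1/N)$. The leading term is centered given $\theta$. Taylor expansion therefore shows that
$$N^{-1}\nabla^j\ell(\tilde\theta)\approx\mathbb E_\theta\nabla^jf,\qquad V_N\approx V,\qquad\nabla^2D(\tilde\theta)\approx I.$$
Likewise $\psi(\tilde\theta)\approx\psi(\theta)$ for every smooth $\psi$ with polynomially bounded derivatives. Also,
$$W:=N^{-1/2}\nabla_R\ell(\tilde\theta)=W^0+O_*(N^{-1/2}),\qquad W^0=\frac{\nabla_R\ell(\theta)-I_{RS}V\nabla_S\ell(\theta)}{\sqrt N}.\tag{8}$$
Given $\theta$, the vector $W^0$ has mean zero and covariance $I_{R|S}$.

**Lemma 3.** *The vector $b_N=N\,\mathbb E[\nabla D(\tilde\theta)\mid\mathbf x]$ satisfies $b_N\approx b$ for a function $b(\theta)$ with $b_S=\gamma$.*

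*Proof.* Put $u=(\theta-\tilde\theta)_S$ and $U_j=\mathbb E[u^{\otimes j}\mid\mathbf x]=O_*(N^{-j/2})$. The posterior score $g=\nabla_S\ell(\theta)-\Lambda^*(\theta_S-\phi_S^*)$ vanishes at $\tilde\theta$. With derivatives taken there in the $S$ directions,
$$g=-(NJ_{SS}+\Lambda^*)u+\tfrac12\nabla^3\ell[u,u]+\tfrac16\nabla^4\ell[u,u,u]+O_*(1/N).$$

The likelihood is bounded in $\theta$ and the prior is Gaussian. We may therefore integrate by parts, as in Stein's identity:
$$\mathbb E[g\mid\mathbf x]=0,\qquad\mathbb E[gu^\top\mid\mathbf x]=-\mathrm{Id},$$
$$\mathbb E[g_au_bu_c\mid\mathbf x]=-\delta_{ab}(U_1)_c-\delta_{ac}(U_1)_b.$$

Substitute the expansion of $g$ and multiply by $V_N$. The first identity gives $U_1=O_*(N^{-1})$. The third then gives $U_3=O_*(N^{-2})$. With these bounds, the second and first give
$$NU_2=V_N+O_*(1/N),\qquad NU_1=\tfrac12V_N\nabla^3\ell[U_2]+O_*(1/N).$$

Let $G_{a,bc}=\mathbb E_\theta[f_a(f_{bc}+f_bf_c)]$. Expand the density in $\partial_aD(\tilde\theta)=-\int f_a(x',\tilde\theta)p(x'\mid\theta)$ about $\tilde\theta$:
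$$\partial_aD(\tilde\theta)=-I_{aS}(\tilde\theta)u-\tfrac12\sum_{b,c\in S}G_{a,bc}(\tilde\theta)u_bu_c+C_a[u,u,u]+O_*(N^{-2}).\tag{9}$$
Here $C_a=O_*(1)$ is a function of $\mathbf x$. Conditioning on $\mathbf x$ proves $b_N\approx b$ for some $b(\theta)$. For $a\in S$ it gives
$$b_a=-\tfrac12\sum_{b,c\in S}V_{bc}(\mathbb E_\theta f_{abc}+G_{a,bc}).$$
Differentiating $\int p=1$ three times shows that the bracket equals $-\Gamma_{ab,c}-\Gamma_{ac,b}$. Hence $b_a=\gamma_a$. ∎

### A.4 The local expansion

Write $\xi=(\zeta,s)$ with $\zeta=(\alpha,\beta,c)$. Define $q(\xi)=q_0(\zeta)+q_1(s)$, where
$$\begin{aligned}q_0&=\tfrac12Q-\tfrac12\mathbb E[\gamma^\top V\gamma]+c^\top\mathbb E[b_R-I_{RS}V\gamma]+\tfrac12c^\top\mathbb E[I_{R|S}]c,\\ q_1&=\tfrac12\sum_{m,m'\in R}s_ms_{m'}\,\mathbb E\|(I_{R|S})_{mm'}\|_F^2.\end{aligned}$$
By (A2), $q_0$ is strongly convex, and $q_1(s)\ge\kappa|s|^2$ on $s\ge0$ for some $\kappa>0$.

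**Lemma 4.** *For any two local sequences $\eta,\eta'$,*
$$N^2\big(L_N(\eta)-L_N(\eta')\big)=q(\xi)-q(\xi')+O(\varepsilon),$$
*where*
$$\varepsilon=|\zeta-\zeta'|\Big(\frac1N+\frac{|s|+|s'|}{\sqrt N}\Big)+\frac{|s-s'|}{\sqrt N}+\frac1{N^2}.$$

*Proof.* Set $Z=N(\hat\theta-\tilde\theta)$, $Z'=N(\hat\theta'-\tilde\theta)$ and $Y=Z-Z'$. Let $\bar J$ be the average of $J(\cdot)$ between $\hat\theta'$ and $\hat\theta$. Subtracting the two instances of (2) gives
$$\begin{aligned}(\bar JY)_S+\Lambda Y_S/N&=-(r-r')(\hat\theta'),\\ Y_m+\frac{s_m}{\sqrt N}(\bar JY)_m&=c_m-c_m'+\frac{s_m-s_m'}{\sqrt N}\nabla_m\ell(\hat\theta')\qquad(m\in R).\end{aligned}\tag{10}$$

The map $PY=((JY)_S,Y_R)$ has an $O_*(1)$ inverse off a negligible event. By Lemma 2, the matrix on the left of (10) is $P+O_*(N^{-1/2})$. Taking $\xi'=0$ and using (8) shows that $Z=O_*(1)$. Likewise $Z'=O_*(1)$.

It follows that $\bar J=J+O_*(1/N)$, so the matrix is in fact $P+O_*(1/N+|s|/\sqrt N)$. Replacing $\hat\theta'$ by $\tilde\theta$ on the right costs $O_*(\varepsilon)$. Therefore
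$$Y=A_N(\xi-\xi')+O_*(\varepsilon),\qquad Z=A_N\xi+O_*(1/N+|s|/\sqrt N),\tag{11}$$
where $A_N$ is the linear map
$$A_N\xi=\big(-V_N(r(\tilde\theta)+J_{SR}z),\ z\big),\qquad z_m=c_m+s_mW_m.$$

Taylor expansion of $\nabla D$ along the segment gives
$$N^2\big(D(\hat\theta)-D(\hat\theta')\big)=\Big(N\nabla D(\tilde\theta)+\tfrac12\nabla^2D(\tilde\theta)(Z+Z')+O_*(1/N)\Big)\cdot Y.$$
Since $Y$ is a function of $\mathbf x$, we may replace $N\nabla D(\tilde\theta)$ by $b_N$ under the expectation. By (11), the expectation is then $q_N(\xi)-q_N(\xi')+O(\varepsilon)$, where
$$q_N(\xi)=\mathbb E\big[b_N\cdot A_N\xi+\tfrac12(A_N\xi)^\top\nabla^2D(\tilde\theta)A_N\xi\big].$$

This is a quadratic polynomial in $\xi$. In it, replace
$$(b_N,\ V_N,\ J,\ \nabla^2D(\tilde\theta),\ \tilde\theta,\ W)\quad\text{by}\quad(b,\ V,\ I,\ I,\ \theta,\ W^0).$$
By §A.3, the coefficients of monomials free of $s$ change by $O(1/N)$. All other coefficients change by $O(N^{-1/2})$. The difference $q_N(\xi)-q_N(\xi')$ thus changes by $O(\varepsilon)$.

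After the replacement, block multiplication reduces the integrand to
$$\tfrac12r^\top Vr-\gamma^\top Vr+(b_R-I_{RS}V\gamma)^\top z+\tfrac12z^\top I_{R|S}z.$$
The conditional mean and covariance of $W^0$ show that its expectation is $q(\xi)$. ∎

### A.5 Global minimizers are local

**Lemma 5.** *Suppose the model is identifiable.*

*(i) If an estimator $\hat\vartheta(\mathbf x)$ satisfies $\mathbb ED(\hat\vartheta)\le\mathbb ED(\tilde\theta)+O(N^{-2})$, then $N(\hat\vartheta-\tilde\theta)=O_P(1)$.*

*(ii) If $N(\hat\theta_{\eta_N}-\tilde\theta)=O_P(1)$, then $\eta_N$ is eventually local.*

*Proof.* (i) Put $\Delta=\hat\vartheta-\tilde\theta$, $E=\{|\Delta|\le N^{-1/8}\}$ and $w=\min(|\Delta|,N^{-1/8})$. Off a negligible event, the following all hold:

- $\nabla^2D\succeq(2/B)\mathrm{Id}$ within distance $N^{-1/8}$ of $\tilde\theta$;
- $|\theta-\tilde\theta|\le N^{-1/8}/2$;
- $D(\tilde\theta)\le N^{-1/4}/(8B)$.

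Use Taylor's theorem on $E$. On its complement, use $D\ge h^2$ and (3). In both cases,
$$D(\hat\vartheta)-D(\tilde\theta)-1_E\nabla D(\tilde\theta)\cdot\Delta\ge w^2/(8B).$$
On the negligible event, the left side is at least $-D(\tilde\theta)-|\nabla D(\tilde\theta)|=-O_*(1)$. Taking expectations gives
$$\mathbb E\frac{w^2}{8B}\le\frac{\mathbb E[|b_N|w]}N+O(N^{-2})\le\mathbb E\frac{w^2}{16B}+\frac{4\,\mathbb E[B|b_N|^2]}{N^2}+O(N^{-2}).$$
Thus $\mathbb E[w^2/B]=O(N^{-2})$, which implies the claim.

(ii) We have $\nabla\ell(\hat\theta)=\nabla\ell(\tilde\theta)+O_P(1)$, and $\nabla_S\ell(\tilde\theta)=O_P(1)$ by (2). For $m\in S$, equation (2) therefore reads
$$\theta_m-\phi_m+o_P(1)=\sigma_m^2\,O_P(1).$$
Since $\theta_m$ is nondegenerate, $\sigma_m^2$ stays away from zero. This bounds $\alpha$ and $\beta$.

For $m\in R$, equation (2) gives $c_m+s_m(W_m+o_P(1))=O_P(1)$. By (8), $W_m$ converges in law to a mixture $W_m^\infty$ of nondegenerate Gaussians. If $(c_m,s_m)$ were unbounded, normalizing along a subsequence would give a unit vector $(\bar c,\bar s)$ with $\bar c+\bar sW_m^\infty=0$ almost surely. This is impossible. ∎

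### A.6 Proofs of the main results

*Proof of Theorem 1.* The sequence $\eta_N$ is local. In (a) this follows from Lemma 5 and comparison with $\eta^*$. In (b) it holds by construction.

Let $\zeta^\circ$ minimize $q_0$ over feasible $(\alpha,\beta)$ and unrestricted $c$. Its $(\alpha,\beta)$ part minimizes $Q$. In (b), take $\rho'>|\zeta^\circ|_\infty$. Both $(\zeta_N,0)$ and $(\zeta^\circ,s_N)$ are feasible for large $N$.

Comparing $\eta_N$ with the first point, Lemma 4 gives
$$\kappa|s_N|^2\le C|s_N|/\sqrt N+C/N^2.$$
Hence $s_N=O(N^{-1/2})$. Comparison with the second point now gives, by strong convexity,
$$\kappa'|\zeta_N-\zeta^\circ|^2\le C|\zeta_N-\zeta^\circ|/N+C/N^2.$$
Hence $\zeta_N=\zeta^\circ+O(1/N)$. Returning to the coordinates $(\phi,\sigma^2)$ proves the theorem. ∎

*Proof of Corollary 1.* If $\gamma\equiv0$, the truth has $Q=0$.

Conversely, if the truth minimizes $Q$, differentiation in $\beta$ gives $\mathbb E[V\gamma]=0$. The function $V\gamma$ is continuous and grows at most exponentially. Its Gaussian expectation is therefore real analytic in $\phi_S^*$. By uniqueness of Laplace transforms, that expectation vanishes identically only if $\gamma\equiv0$. Otherwise its zero set is Lebesgue-null. ∎

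*Proof of Theorem 2.* Put $\tau=N\Sigma(\mathrm{Id}+N\Sigma)^{-1}$. Then $\Omega=(\tau I+\mathrm{Id}-\tau)^{-1}\tau$, so $k$ is a function $k(\vartheta,\tau)$ that does not otherwise depend on $N$.

Let $\tau_0$ be the projection onto $S$. Along local sequences,
$$\tau-\tau_0=O(1/N+|s|/\sqrt N),\qquad\tau-\tau'=O(\varepsilon).$$
At $(\theta,\tau_0)$ the inverse defining $\Omega$ is $O_*(1)$, and $\Omega=\operatorname{diag}(V,0)$. Off a negligible event, $k$ and its first two derivatives are thus $O_*(1)$ within distance $N^{-1/4}$ of this point, and clipping is inactive.

Set $\tilde k=k(\tilde\theta,\tau_0)$ off that event and $\tilde k=0$ on it. Then $\tilde k\approx(-V\gamma,0)$. The corrected estimates satisfy
$$Y^{\rm c}=Y+O_*(\varepsilon),\qquad Z^{\rm c}=Z+\tilde k+O_*(1/N+|s|/\sqrt N).$$

The proof of Lemma 4 after (11) now applies with $A_N\xi+\tilde k$ in place of $A_N\xi$. In the final integrand, this replaces $r$ by $r+\gamma$. The resulting function $q^{\rm c}$ is $q$ with $Q$ replaced by $\mathbb E[r^\top Vr]$, which is minimized at $\alpha=\beta=0$.

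The same Taylor expansion, taken between $\tilde\theta$ and $\hat\theta^{\rm c}_{\eta^*}$, gives
$$N^2\big(L_N^{\rm c}(\eta^*)-L_N(\eta^*)\big)=q^{\rm c}(0)+O(1/N).\tag{12}$$

In the identifiable case, (12) and Lemma 5(i) give $N(\hat\theta^{\rm c}-\tilde\theta)=O_P(1)$ at a global near-minimizer. Clipping then implies $\hat\theta=O_P(1)$. Since $0\preceq\Omega\preceq I(\hat\theta)^{-1}$, we get $k(\hat\theta)=O_P(1)$. Lemma 5(ii) shows that the sequence is local.

The proof of Theorem 1 now gives the rates. Finally, $\min q-\min q^{\rm c}=\frac12\min Q$. Applying the two local expansions with $\xi'=0$, together with (12), gives the difference in losses. ∎

## Appendix B: Details for the Examples

*Identifiability of logistic regression.* Let $A(\theta)=\mathbb E\log(1+e^{\theta\cdot z})$. Since $\nabla A(\theta)=\mathbb E_\theta[yz]$ is the mean of a bounded statistic, $|\nabla A(\theta)-\nabla A(\vartheta)|\le Ch(\theta,\vartheta)$. The function $A$ is convex, with Hessian at least $C^{-1}e^{-C|\theta|}\mathrm{Id}$ on the unit ball about $\theta$. Integrating along the segment gives (3).

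*Proof of Proposition 1.* Take $\mu_m(\theta_m)=\int_0^{\theta_m}(1+t^2)^{\nu_m/2}dt$, with $\nu_m\in\mathbb R$. Assumption (A1) holds. Identifiability follows from $h^2=2(1-e^{-|\mu(\theta)-\mu(\vartheta)|^2/8})$ and the polynomial bound on $1/\mu_m'$.

The criterion $Q$ separates over modules, so drop $m$ and put $\lambda=\sigma^{*-2}$. Here $\gamma=\nu\theta/(1+\theta^2)$, and $Q$ is proportional to $\mathbb E_w(\alpha\theta-\beta-\gamma)^2$ for the density
$$w(\theta)\propto(1+\theta^2)^{-\nu}e^{-\lambda\theta^2/2}.$$
By symmetry, the unconstrained minimizer has $\beta=0$ and $\alpha=\mathbb E_w[\theta\gamma]/\mathbb E_w\theta^2$. Integration by parts gives $\mathbb E_w[\theta(2\gamma+\lambda\theta)]=1$. Therefore
$$\sigma^{\circ2}=\frac2{\lambda+1/\mathbb E_w\theta^2},$$
which is feasible.

The moment $\mathbb E_w\theta^2$ is continuous in $\nu$. It tends to $0$ as $\nu\to\infty$ and to $\infty$ as $\nu\to-\infty$. Thus $\sigma^{\circ2}$ takes every value in $(0,2/\lambda)$. For $\nu=-1$ and $\lambda=1$ we have $\mu=\operatorname{arcsinh}$ and $\mathbb E_w\theta^2=2$, giving $\sigma^{\circ2}=4/3$. ∎

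*Proof of Proposition 2.* (a) Here $\tilde\theta$ is the posterior mean, so
$$L_N(\eta)-L_N(\eta^*)=\tfrac12\mathbb E[(\hat\theta-\tilde\theta)^\top I(\hat\theta-\tilde\theta)].$$
If this vanishes, (2) gives $\phi-\phi^*+(\Sigma-\Sigma^*)\nabla\ell(\tilde\theta)=0$ almost surely. Given the design $X$, the gradient is centered with covariance $X^\top(\mathrm{Id}+X\Sigma^*X^\top)^{-1}X$. Its expected diagonal is positive. Taking means and variances gives $\eta=\eta^*$.

(b) Take $\Sigma^*=\delta\,\mathrm{Id}$, and let $O_*$ now refer to $\delta\to0$. Compare the truth with $\eta=(\phi^*+\delta v,\sigma^{*2})$ for fixed $v$. By (2) and (6),
$$\tilde\theta=\phi^*+\delta\nabla\ell(\phi^*)+O_*(\delta^2),\qquad\hat\theta_\eta-\tilde\theta=\delta v+O_*(\delta^2).$$

Integration by parts gives $\mathbb E[\theta-\phi^*\mid\mathbf x]=\delta\,\mathbb E[\nabla\ell(\theta)\mid\mathbf x]$. Hence $u=O_*(\delta^{1/2})$, $U_1=O_*(\delta^{3/2})$ and $\mathbb Euu^\top=\delta\,\mathrm{Id}+O(\delta^{3/2})$.

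Put $e_a=\sum_bG_{a,bb}$. Expanding as in (9) gives $\mathbb E\nabla D(\tilde\theta)=-\delta e(\phi^*)/2+O(\delta^{3/2})$. Consequently,
$$L_N(\eta)-L_N(\eta^*)=\tfrac12\delta^2\big(v^\top I(\phi^*)v-e(\phi^*)\cdot v\big)+o(\delta^2).$$
Optimality for every $\phi^*$ and $v$ forces $e\equiv0$.

When $\Gamma\equiv0$, the tensor $\partial_cI_{ab}=\mathbb E_\theta[f_af_bf_c]=G_{a,bc}$ is fully symmetric. Thus $\sum_b\partial_b^2I_{ac}=\partial_ce_a=0$. For every $v$, the function $v^\top I(\theta)v$ is nonnegative and harmonic on $\mathbb R^d$. Liouville's theorem makes it constant. ∎

*Proof of Proposition 3.* Both models satisfy (A1), with $z$ omitted in (a). Since $\pi\ge\frac14$, the formula for the Hellinger distance between normals gives
$$Ch^2\ge\min(|\theta_1-\vartheta_1|^2,1)+|v(\theta_2)-v(\vartheta_2)|^2.$$
Both models are therefore identifiable. Put $n=\sum_iz_i$ and $\omega=1/(n+1)$. The posterior of $\theta_1$ is $\mathcal N(\bar\theta,\omega)$, with $\bar\theta=\omega\sum_iz_iy_i$.

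(a) Take $\phi_1=\sigma_2=0$ and $\sigma_1^2=v(\phi_2)=1+\omega$. The plug-in density equals the posterior predictive density, so it minimizes the expected log loss.

(b) On the support of the prior, direct calculation gives $I=\operatorname{diag}(\frac12,\frac38)$, $\gamma=0$ and $b_2=-\frac14$. The proof of Theorem 1 yields
$$\phi_1=O(N^{-1}),\qquad\sigma_1^2=1+O(N^{-1}),\qquad\phi_2=\tfrac2{3N}+O(N^{-2}).$$
It also shows that $a=N^2\sigma_2^2$ is bounded. Hold the other three parameters fixed and vary $a$ over a bounded interval.

Given $\mathbf x$, the expected validation loss at $\vartheta$ is
$$\psi(\vartheta_2)+\frac{\omega+(\vartheta_1-\bar\theta)^2}{4v(\vartheta_2)},$$
where $\psi$ is a fixed smooth function with $\psi'(0)=0$ and $\psi''(0)=\frac38$. Equation (2) gives $\hat\theta_1-\bar\theta=O_*(N^{-2})$, so the squared term contributes $O(N^{-4})$.

The remaining terms have derivative at $\phi_2$ equal to
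$$\frac1{4N}-\frac\omega8+O_*(N^{-2})=\frac{n-N/2}{2N^2}+O_*(N^{-2}).$$
Because $I_{12}=0$, we also have $\hat\theta_2-\phi_2=aN^{-2}\partial_2\ell(\theta)+O_*(N^{-2})$. Finally, $\mathbb E[(n-N/2)\partial_2\ell(\theta)]=N\pi'(0)=-N/4$ and $\mathbb E(\partial_2\ell(\theta))^2=3N/8$.

A second-order expansion now gives
$$L_N=\text{const}_N+\frac1{N^3}\Big(\frac{9a^2}{128}-\frac a8\Big)+O(N^{-7/2}),$$
uniformly for bounded $a$. The bracket has its unique minimum at $a=8/9$. ∎
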